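\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}

\begin{document}

\title[]{How many reflections does it take to improve\\ the condition number of a linear system?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65F35, 65F10, 15A12, 68Q17}
\keywords{Linear Systems, Reflections, Preconditioning, Row Operations, Tur\'an Numbers}

\begin{abstract}
Let $A \in \mathbb{R}^{n\times n}$ be invertible. Reflections through the hyperplanes of $Ax=b$ produce points on a sphere centered at $x$, and Thales' theorem turns these points into a new linear system. Steinerberger suggested that its matrix $B$ may be better conditioned than $A$. We determine how much can be gained in the worst case, for $\kappa(B)=\|B\|_F/\sigma_n(B)$, when the order of the reflections, the number and position of the starting points, and the weights of the new equations are all free. For large even $n$ there are matrices for which $o(n^2)$ reflections gain at most a factor $1+o(1)$ and $(1/4-\varepsilon)n^2$ reflections gain a bounded factor, while $n^2/4+n/2$ reflections can make $B$ orthogonal. For $0<\beta<1/2$ with $1/(1-2\beta)\notin\mathbb{N}$ and $n$ large, the best guarantee from $\beta n^2$ reflections is, up to powers of $n$,
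$$ \kappa(B) \approx \kappa(A)^{1/k}, \qquad k = \left\lfloor \frac{1}{1-2\beta} \right\rfloor.$$
The same law holds for arbitrary row operations, where the exponent jumps exactly at the Tur\'an numbers.
\end{abstract}

\maketitle

\section{Introduction and Results}
\subsection{Introduction.} Consider a system $Ax=b$, where $A \in \mathbb{R}^{n\times n}$ is invertible with rows $a_1,\dots,a_n$. Reflecting a point $x_j$ through the $i$-th hyperplane gives
$$ x_{j+1} = x_j + 2\,\frac{b_i - \langle x_j,a_i\rangle}{\|a_i\|^2}\,a_i,$$
and all points obtained in this way from $x_1$ lie on one sphere with center $x$. For a matrix $B$ with $n$ columns, we write
$$ \sigma_n(B) = \min_{\|w\|=1}\|Bw\| \qquad \mbox{and} \qquad \kappa(B) = \frac{\|B\|_F}{\sigma_n(B)} \in [\sqrt{n},\infty].$$
Steinerberger \cite{stein} proved that averaging $O(\kappa(A)^2)$ randomly reflected points halves the expected error, as do $O(\kappa(A)^2)$ steps of the Random Kaczmarz method \cite{sv}.

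He also proposed a second use for the points. By Thales' theorem, the center satisfies
$$ \langle x_j - x_1,\, 2(x-x_1)\rangle = \|x_j-x_1\|^2 \qquad \mbox{for all } j.$$
This is a new linear system, whose matrix $B$ has the chords $x_j-x_1$ as its rows, and \cite[\S 1.3]{stein} raises the possibility that it is better conditioned than the old one. There is numerical support: for row-normalized Gaussian matrices of size $50\times 50$, a system assembled from 5000 reflections raised the mean of $1/\kappa$ from $0.0019$ to $0.0045$. Any such gain would carry over to both iterative methods. The purpose of this paper is to find out how large a gain can be guaranteed, and at what price.

\subsection{A Threshold.} We give the construction as much freedom as we can. A \emph{run} of length $\ell$ consists of a starting point $x_1$ and $\ell$ successive reflections $x_2,\dots,x_{\ell+1}$. A \emph{Thales matrix of cost $m$} is formed as follows.
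\begin{quote}
Perform any number of runs, of total length at most $m$. Each row of the matrix is a scalar multiple of a chord $x_j-x_1$ of one of these runs, or of a row of $A$.
\end{quote}
There may be any number of rows, and every choice may depend on $A$, on $b$ and even on $x$. By translation, the set of Thales matrices does not depend on $b$.

\begin{thm}\label{thm:threshold}
For every $0<\varepsilon<1/4$ there is $c>0$ such that the following holds for all sufficiently large even $n$. For every $K\geq \sqrt n$ there is $A\in\mathbb{R}^{n\times n}$ with rows of norm $1$ and $\kappa(A)=K$ such that
\begin{enumerate}
\item every Thales matrix $B$ of cost $cn^2$ satisfies $\kappa(B)\geq (1-\varepsilon)\,\kappa(A)$,
\item every Thales matrix $B$ of cost $(1/4-\varepsilon)n^2$ satisfies $\kappa(B)\geq c\,\kappa(A)$,
\item some Thales matrix of cost $n^2/4+n/2$ is an orthogonal matrix.
\end{enumerate}
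\end{thm}

\textbf{Remarks.}
\begin{itemize}
\item Neither $c$ nor the required size of $n$ depends on $K$.
\item A reflection through a dense row takes order $n$ arithmetic operations. At that price, a guaranteed improvement of $\kappa$ by one percent costs order $n^3$ operations, as does Gaussian elimination.
\item The experiment in \cite{stein} uses $2n^2$ reflections and so lies above the threshold. We look at its random procedure separately in \S 3.
\end{itemize}

\subsection{A Staircase.} What happens beyond $n^2/4$ is governed by the Tur\'an numbers
$$ t(n,k) = \max\Big\{ \sum_{1\leq i<j\leq k} d_id_j : d_i \in \mathbb{Z}_{\geq 0},\ d_1+\dots+d_k=n\Big\} = \Big(1-\frac1k\Big)\frac{n^2}{2} - O(k).$$
Here we can treat a larger class of methods. We say that $B$ is \emph{obtained from $A$ by $m$ row operations} if there is a list of $n+m$ vectors such that
\begin{itemize}
\item the first $n$ members are $a_1,\dots,a_n$,
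\item each later member is $u+\alpha v$ for two earlier members $u,v$ and some $\alpha\in\mathbb{R}$,
\item each row of $B$ is a scalar multiple of a member.
\end{itemize}
Any linear combination of $u$ and $v$ is a multiple of $v$ or of some $u+\alpha v$. Hence this class is unaffected by rescaling the rows of $A$. Since $x_{j+1}-x_1$ is a linear combination of $x_j-x_1$ and a row of $A$, the class contains all Thales matrices of cost $m$.

\begin{thm}\label{thm:upper}
For every invertible $A\in\mathbb{R}^{n\times n}$ and every $1\leq k\leq n$, there is an $n\times n$ Thales matrix $B$ of cost $t(n,k)+n$ with
$$ \kappa(B) \leq n\cdot \kappa(A)^{1/k}.$$
The same matrix can be obtained from $A$ by $t(n,k)$ row operations.
\end{thm}

Our main lower bound says that the exponent cannot be improved until the next Tur\'an number is reached.

\begin{thm}\label{thm:lower}
Let $1\leq k<n$ and $0\leq m<t$, where $t=t(n,k+1)$. For every $K\geq 3\sqrt n$ there is $A\in\mathbb{R}^{n\times n}$ with rows of norm $1$ and $\kappa(A)\leq K$ such that every $B$ obtained from $A$ by $m$ row operations, and in particular every Thales matrix of cost $m$, satisfies
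$$ \kappa(B) \geq n^{-34t/(t-m)}\cdot K^{1/k}.$$
\end{thm}

\begin{corollary}
Let $0<\beta<1/2$, suppose that $1/(1-2\beta)$ is not an integer, and let $k$ be its integer part. There is $C=C(\beta)$ such that for all $n\geq n_0(\beta)$ and $K\geq 3\sqrt n$,
$$ n^{-C}K^{1/k} \leq \sup_{\kappa(A)\leq K}\ \inf_B\ \kappa(B) \leq nK^{1/k}.$$
Here $A$ is $n\times n$, and $B$ ranges either over its Thales matrices of cost $\beta n^2$ or over all matrices obtained from it by $\lfloor\beta n^2\rfloor$ row operations.
\end{corollary}

\begin{figure}[h!]
\begin{center}
\begin{tikzpicture}[x=16cm,y=3cm]
\draw[->] (0,0) -- (0.54,0) node[right] {$\beta$};
\draw[->] (0,0) -- (0,1.15);
\foreach \k in {1,...,30}
  \draw[very thick] ({(1-1/\k)/2},{1/\k}) -- ({(1-1/(\k+1))/2},{1/\k});
\draw[dotted] (0.25,0) -- (0.25,1);
\draw[dotted] (0.3333,0) -- (0.3333,0.5);
\draw[dotted] (0.375,0) -- (0.375,0.3333);
\node[below] at (0.25,0) {$\frac14$};
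\node[below] at (0.3333,0) {$\frac13$};
\node[below] at (0.375,0) {$\frac38$};
\node[below] at (0.5,0) {$\frac12$};
\node[left] at (0,1) {$1$};
\node[left] at (0,0.5) {$1/2$};
\node[left] at (0,0.3333) {$1/3$};
\end{tikzpicture}
\end{center}
\caption{The best exponent of $\kappa(A)$ that $\beta n^2$ reflections can guarantee.}
\end{figure}

\textbf{Remarks.}
\begin{itemize}
\item For row operations the result is exact: if $n$ is fixed and $t(n,k)\leq m<t(n,k+1)$, the optimal exponent is $1/k$. For reflections, each jump is located to within $n$ steps.
\item Gram--Schmidt orthogonalization takes $t(n,n)=n(n-1)/2$ row operations. With a single operation fewer, no bound on $\kappa(B)$ in terms of $n$ alone is possible.
\item Theorem \ref{thm:lower} also covers iterating the construction, that is, reflecting through the new hyperplanes, since their normals are multiples of members of the list.
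\item Theorem \ref{thm:upper} and part (3) of Theorem \ref{thm:threshold} use many carefully placed starting points. They show that the lower bounds are sharp, and are not offered as fast algorithms.
\end{itemize}

\subsection{Related results} The work on the reflection method that we are aware of concerns the averages of the points. Shao studied the cyclic order \cite{shao} and block versions \cite{shao2}, and Yin, Li \& Zheng \cite{yin} studied restarts. We know of no earlier bound on the condition number of the Thales system. Preconditioning by random row operations was proposed by Steinerberger \cite{kac}, who predicted a time scale of $n^2$ steps for the growth of the small singular values; see also Detherage \& Shah \cite{ds}. Theorem \ref{thm:lower} applies to every method of that kind. Lower bounds for solving linear systems by matrix-vector products \cite{dem} concern a different model.

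The closest relative of Theorem \ref{thm:lower} is the theorem of Klyuev \& Kokovkin-Shcherbak \cite{kk} that Gaussian elimination is optimal among exact methods that operate on whole rows and columns. Here the goal is only to reduce the condition number, and this is what produces the intermediate thresholds.

Our tools are classical. Counting parameters to bound the length of a computation goes back to Motzkin and Belaga (see \cite{bcs}), and we make the count quantitative with Warren's theorem \cite{warren}. Choosing rows of maximal volume is the idea behind rank-revealing factorizations \cite{gu}. Lemma \ref{lem:sparse} is a standard estimate in the spirit of Kashin's splitting \cite{kashin} and of erasure-robust frames \cite{fm}; we include its proof.

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:threshold}.} We begin by observing that a free starting point gives complete control over one chord.

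\begin{lem}\label{lem:chord}
Every linear combination of $\ell$ distinct rows of $A$ is the chord $x_{\ell+1}-x_1$ of a run of length $\ell$.
\end{lem}
\begin{proof}
Let the combination be $\alpha_1a_{i_1}+\dots+\alpha_\ell a_{i_\ell}$. The rows are linearly independent, so there is a point $x_1$ with
$$ \Big\langle a_{i_j},\ x_1+\sum_{p<j}\alpha_pa_{i_p}+\frac{\alpha_j}{2}a_{i_j}\Big\rangle = b_{i_j} \qquad \mbox{for } 1\leq j\leq \ell.$$
Reflecting through the hyperplanes $i_1,\dots,i_\ell$ in turn, we find inductively that $x_{j+1}=x_j+\alpha_ja_{i_j}$.
\end{proof}

Let $n=2d$. For an orthogonal $d\times d$ matrix $U$ and $0<\varphi\leq\pi/4$, set
\begin{equation}\label{eq:A}
A = \begin{pmatrix} \cos\varphi\cdot I & \sin\varphi\cdot I\\ \cos\varphi\cdot U & -\sin\varphi\cdot U\end{pmatrix}, \qquad \mbox{so that} \qquad A^TA = \begin{pmatrix} 2\cos^2\varphi\cdot I & 0\\ 0& 2\sin^2\varphi\cdot I\end{pmatrix}.
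\end{equation}
The rows have norm 1, and $\kappa(A)^2=d/\sin^2\varphi$ takes every value in $[n,\infty)$. Let $P$ be the orthogonal projection onto the last $d$ coordinates. These are the directions in which a better system has to be larger than $A$. We choose $U$ so that this cannot be achieved by combining a small number of rows.

\begin{lem}\label{lem:sparse}
Let $U$ be Haar distributed. For $0<\alpha,\tau<1$, consider the event that
\begin{equation}\label{eq:sparse}
\|y'+U^Ty''\|^2\geq (1-\tau)\|y\|^2
\end{equation}
for all $y=(y',y'')\in\mathbb{R}^d\times\mathbb{R}^d$ with at most $\alpha d$ nonzero entries. For every $\alpha$ there is a $\tau$, and for every $\tau$ there is an $\alpha$, such that the probability of this event tends to $1$ as $d\to\infty$.
\end{lem}
\begin{proof}
The function $f(y)=\|y'+U^Ty''\|$ is $\sqrt2$-Lipschitz. For a fixed unit vector $y$, we have $f(y)^2=1+2\|y'\|\|y''\|\xi$, where $\xi$ is distributed as a coordinate of a uniform point on $\mathbb{S}^{d-1}$. Since $2\|y'\|\|y''\|\leq1$, the usual bound for spherical caps gives, for $0<\theta<1$,
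$$ \mathbb{P}\big(f(y)^2\leq 1-\theta\big)\leq \mathbb{P}(\xi\leq-\theta)\leq (1-\theta^2)^{(d-1)/2}.$$
For $0<\eta<1$, the unit vectors with at most $s=\lfloor\alpha d\rfloor$ nonzero entries have an $\eta$-net of size at most $\binom{2d}{s}(3/\eta)^s\leq(6e/(\alpha\eta))^{\alpha d}$. Suppose that
\begin{equation}\label{eq:net}
\Big(\frac{6e}{\alpha\eta}\Big)^{\alpha}\sqrt{1-\theta^2}<1.
\end{equation}
By a union bound, $f\geq\sqrt{1-\theta}-\sqrt2\,\eta$ on all these vectors with probability tending to 1.

Given $\alpha$, take $\theta=1-8\eta^2$. Then $\sqrt{1-\theta^2}\leq4\eta$, so \eqref{eq:net} holds for small $\eta$, and we obtain $\tau=1-2\eta^2$. Given $\tau$, take $\theta=\tau/2$ and choose $\eta$ with $\sqrt{1-\theta}-\sqrt2\,\eta\geq\sqrt{1-\tau}$. Then \eqref{eq:net} holds for small $\alpha$.
\end{proof}

The next lemma is the heart of the argument: a run needs $s$ steps for each direction that it repairs.

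\begin{lem}\label{lem:window}
Let $s\geq1$ be an integer, and suppose that \eqref{eq:sparse} holds for all $y$ with at most $s$ nonzero entries. Then every Thales matrix $B$ of cost $m<sd$ for the matrix \eqref{eq:A} satisfies
$$ \kappa(B)^2\geq\Big(1-\frac{m}{sd}\Big)\,\frac{1-\tau}{1+\tau}\,\kappa(A)^2.$$
\end{lem}
\begin{proof}
Let $y$ be a unit vector with at most $s$ nonzero entries. Then $g=2\langle y',U^Ty''\rangle\geq-\tau$, and the vector $q=A^Ty$ satisfies
$$ \|Pq\|^2=(1-g)\sin^2\varphi\leq(1+\tau)\sin^2\varphi, \qquad \|q\|^2=1+g\cos2\varphi\geq1-\tau.$$
Therefore every linear combination $q$ of at most $s$ rows of $A$ satisfies
\begin{equation}\label{eq:flat}
\|Pq\|\leq\gamma\|q\|, \qquad \mbox{where}\quad \gamma^2=\frac{1+\tau}{1-\tau}\,\sin^2\varphi.
\end{equation}

Cut each run into windows of $s$ consecutive reflections, the last of which may be shorter. The chords $x_j-x_1$ produced during one window lie in a translate of the space $V$ spanned by the rows used in that window. Let $p$ be the point of this translate closest to the origin. Each of these chords then has the form
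$$ z=p+q \qquad \mbox{with}\quad q\in V \quad\mbox{and}\quad \|q\|\leq\|z\|,$$
because $p$ is orthogonal to $V$. In the first window of a run, $p=0$. Thus there are at most $m/s$ nonzero vectors $p$ altogether.

Let $W$ consist of the vectors in the range of $P$ that are orthogonal to all the $p$, and let $P_W$ be the orthogonal projection onto $W$. Then $\dim W\geq d-m/s$. By \eqref{eq:flat}, every chord satisfies
$$ \|P_Wz\|=\|P_Wq\|\leq\|Pq\|\leq\gamma\|q\|\leq\gamma\|z\|.$$
The inequality $\|P_Wz\|\leq\gamma\|z\|$ also holds for the rows of $A$ and is invariant under scaling, so it holds for all rows of $B$. Summing over the rows,
$$ \Big(d-\frac ms\Big)\,\sigma_n(B)^2\leq\|BP_W\|_F^2\leq\gamma^2\|B\|_F^2.$$
The claim follows from $\kappa(A)^2=d/\sin^2\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Apply Lemma \ref{lem:sparse} twice: with $\tau_1=\varepsilon/2$, which gives some $\alpha_1$, and with $\alpha_2=1-\varepsilon$, which gives some $\tau_2<1$. For large $d$, one matrix $U$ has both properties. Choose $\varphi$ so that $\kappa(A)=K$.

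For (1), let $s=\lfloor\alpha_1d\rfloor$. If $m\leq\varepsilon\alpha_1n^2/8$ and $d$ is large, then $m\leq\varepsilon sd$, and Lemma \ref{lem:window} gives $\kappa(B)^2\geq(1-\varepsilon)^2\kappa(A)^2$.

For (2), let $s=\lfloor\alpha_2d\rfloor$, which is at least $(1-2\varepsilon)d$ for large $d$. If $m\leq(1/4-\varepsilon)n^2=(1-4\varepsilon)d^2$, then $m/(sd)\leq1-2\varepsilon$, and Lemma \ref{lem:window} gives $\kappa(B)^2\geq\varepsilon(1-\tau_2)\kappa(A)^2$. We let $c$ be the smaller of $\varepsilon\alpha_1/8$ and $\sqrt{\varepsilon(1-\tau_2)}$.

For (3), note that $a_1,\dots,a_d$ are orthonormal, as are $a_{d+1},\dots,a_{2d}$, and that $\langle a_{d+j},a_i\rangle=U_{ji}\cos2\varphi$ for $1\leq i,j\leq d$. Hence the vectors
$$ \frac{1}{\sin2\varphi}\Big(a_{d+j}-\cos2\varphi\sum_{i=1}^dU_{ji}a_i\Big), \qquad 1\leq j\leq d,$$
complete $a_1,\dots,a_d$ to an orthonormal basis. By Lemma \ref{lem:chord}, they are chords of runs of total length $d(d+1)=n^2/4+n/2$.
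\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}.} We orthogonalize in $k$ blocks and do nothing inside a block. The blocks are chosen so that each carries only a $k$-th root of the condition number.

\begin{proof}
Scale $A$ so that its longest row has norm 1. Then $1/\kappa(A)\leq\sigma_n(A)\leq1$. Put $\rho=\sigma_n(A)^{1/k}$.

We choose disjoint, possibly empty, sets of indices $S_1,\dots,S_k$. At stage $j$, for each index $i$ not yet chosen, let $r_i$ be the component of $a_i$ orthogonal to all rows chosen earlier. We will maintain $\|r_i\|\leq\rho^{j-1}$, which is true for $j=1$. Among all sets $S$ of remaining indices, let $S_j$ maximize
$$ \frac{\operatorname{vol}(r_i:i\in S)}{\rho^{j|S|}},$$
where $\operatorname{vol}$ is the $|S|$-dimensional volume of the parallelepiped and the empty set has volume 1. If there is a tie, take a largest maximizer. Comparing $S_j$ with the sets obtained by removing or adding one index, we see that
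\begin{align}
\operatorname{dist}\big(r_i,\operatorname{span}\{r_l:l\in S_j,\ l\neq i\}\big)&\geq\rho^j \qquad \mbox{for } i\in S_j, \label{eq:in}\\
\operatorname{dist}\big(r_i,\operatorname{span}\{r_l:l\in S_j\}\big)&<\rho^j \qquad \mbox{for the remaining } i. \label{eq:out}
\end{align}
Inequality \eqref{eq:out} is the bound required at the next stage. It also shows that no index is left after stage $k$, since every row of $A$ has distance at least $\sigma_n(A)=\rho^k$ from the span of the others.

Let $B$ have the rows $r_i/\|r_i\|$, with $r_i$ taken at the stage at which $i$ is chosen. Rows from different stages are orthogonal. By \eqref{eq:in} and $\|r_i\|\leq\rho^{j-1}$, each row of $B$ therefore has distance at least $\rho$ from the span of all the others. The reciprocals of these distances are the norms of the columns of $B^{-1}$, so
$$ \kappa(B)\leq\|B\|_F\|B^{-1}\|_F\leq\frac n\rho\leq n\cdot\kappa(A)^{1/k}.$$

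It remains to count. Write $d_j=|S_j|$. For $i\in S_j$, the vector $r_i$ is $a_i$ plus a combination of $d_1+\dots+d_{j-1}$ other rows. All the $r_i$ can thus be obtained by $\sum_{l<j}d_ld_j\leq t(n,k)$ row operations. By Lemma \ref{lem:chord}, they are also chords of $n$ runs of total length at most $t(n,k)+n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}.} We hide $t$ real numbers in a matrix whose singular values form $k+1$ clusters. We then show that any row operations that reduce the condition number well below the ratio of adjacent clusters must reveal all $t$ numbers approximately. This cannot always be done with only $m<t$ coefficients.

Split $\{1,\dots,n\}$ into consecutive nonempty blocks $I_0,\dots,I_k$ whose sizes differ by at most 1. There are exactly $t=t(n,k+1)$ positions $(p,q)$ with $p$ in a later block than $q$, and $n^2/5\leq t\leq n(n-1)/2$. Let $\mathcal{X}$ be the set of matrices with entries in $[0,1/(2n)]$ at these positions and zeros elsewhere. We view $\mathcal{X}$ as a cube in $\mathbb{R}^t$; each $X\in\mathcal{X}$ has $\|X\|\leq1/2$. For $0<\delta\leq1$, let $D$ be the diagonal matrix whose entries on $I_j$ equal $\delta^j$, and set
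$$ A_{X,\delta}=(I+X)^{-1}D.$$

We first extract good square submatrices from a well-conditioned matrix.

\begin{lem}\label{lem:select}
Let $B$ have $n$ columns and $\kappa(B)<\infty$, and let $S$ be a nonempty set of columns. There are $|S|$ nonzero rows of $B$ such that, after these rows are scaled to norm $1$, their entries in the columns $S$ form a matrix $B_S$ with $\|B_S^{-1}\|\leq\sqrt n\,\kappa(B)$.
\end{lem}
\begin{proof}
Scale all nonzero rows to norm 1, and choose $|S|$ of them to maximize $|\det B_S|$. The maximum is positive because $B$ has rank $n$. By Cramer's rule, the restriction to $S$ of any normalized row is a combination of the rows of $B_S$ with coefficients in $[-1,1]$.

Let $w$ be a unit vector supported on $S$. For the original matrix we have $\|Bw\|\geq\|B\|_F/\kappa(B)$, so some normalized row $z$ has $|\langle z,w\rangle|\geq1/\kappa(B)$. It follows that $1/\kappa(B)\leq\|B_Sw\|_1\leq\sqrt n\,\|B_Sw\|$.
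\end{proof}

\begin{lem}\label{lem:reveal}
There is a family $\mathcal{F}$ of at most $n^{14t}$ rational maps from $\mathbb{R}^m$ to $\mathbb{R}^t$, depending only on $n,k,m$, whose coordinates are quotients of polynomials of degree at most $nm$, with the following property. If $B$ is obtained from $A_{X,\delta}$ by $m$ row operations and $\kappa(B)<\infty$, then there are $\Phi\in\mathcal{F}$ and $\alpha\in\mathbb{R}^m$, at which no denominator of $\Phi$ vanishes, such that
$$ \|\Phi(\alpha)-X\|_\infty\leq2n\delta\,\kappa(B),$$
where $\|\cdot\|_\infty$ is the maximum norm on $\mathbb{R}^t$.
\end{lem}
\begin{proof}
Let $\alpha=(\alpha_1,\dots,\alpha_m)$ be the coefficients of the row operations. Once we fix which two members of the list enter each operation, every member has the form $c(\alpha)^TA_{X,\delta}$. Here $c(\alpha)$ is a vector of polynomials of degree at most $m$ that does not depend on $X$ or $\delta$.

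Fix $1\leq j\leq k$, and let $F=I_0\cup\dots\cup I_{j-1}$ and $S=I_j\cup\dots\cup I_k$. Lemma \ref{lem:select} provides $|S|$ normalized rows of $B$. We write them as a block matrix $(B_F\ \ B_S)$, with $\|B_F\|\leq\sqrt n$ and $\|B_S^{-1}\|\leq\sqrt n\,\kappa(B)$. These rows are multiples of members of the list. Let $C=(C_F\ \ C_S)$ have the corresponding vectors $c(\alpha)^T$ as its rows. For an invertible diagonal matrix $\Gamma$, we then have
$$ C=\Gamma\,(B_F\ \ B_S)\,D^{-1}(I+X)=\Gamma B_SD_S^{-1}\,(E\ \ I)\begin{pmatrix}I+X_{FF}&0\\X_{SF}&I+X_{SS}\end{pmatrix},$$
where $E=D_SB_S^{-1}B_FD_F^{-1}$. Since $\|D_S\|=\delta^j$ and $\|D_F^{-1}\|=\delta^{1-j}$,
$$ \|E\|\leq n\delta\,\kappa(B).$$
The formula for $C$ shows that $C_S$ is invertible and that
$$ C_S^{-1}C_F=(I+X_{SS})^{-1}\big(X_{SF}+E(I+X_{FF})\big).$$
The rows of $X_{SS}$ indexed by $I_j$ vanish, so the corresponding rows of $(I+X_{SS})^{-1}$ are rows of the identity. Therefore
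$$ \big|(C_S^{-1}C_F)_{pq}-X_{pq}\big|\leq\|E\|\,\|I+X_{FF}\|\leq2n\delta\,\kappa(B) \qquad \mbox{for } p\in I_j,\ q\in F.$$
By Cramer's rule, $(C_S^{-1}C_F)_{pq}$ is a polynomial in $\alpha$ divided by $\det C_S$, and both have degree at most $nm$. As $j$ runs from 1 to $k$, the pairs $(p,q)$ run through all $t$ positions. These quotients are the coordinates of $\Phi$.

The map $\Phi$ is determined by the two members used in each operation and by the at most $n$ members selected for each $j$. As $n+m\leq n^2$, the number of possibilities is at most $(n^2)^{2m+nk}\leq n^{4t+2n^2}\leq n^{14t}$.
\end{proof}

We use Warren's theorem \cite{warren} in the form given in \cite[Corollary 2.1]{gj}: \emph{if $N\geq m\geq1$ and $\Delta\geq1$, then $N$ real polynomials of degree at most $\Delta$ in $m$ variables realize at most $(8e\Delta N/m)^m$ sign vectors in $\{-,0,+\}^N$.}

\begin{lem}\label{lem:far}
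Let $\eta=n^{-29t/(t-m)}$. There is $X\in\mathcal{X}$ such that $\|\Phi(\alpha)-X\|_\infty>\eta$ for all $\Phi\in\mathcal{F}$ and all $\alpha$ at which no denominator of $\Phi$ vanishes.
\end{lem}
\begin{proof}
Fix $\Phi=(f_l/g_l)_{l=1}^t$ in $\mathcal{F}$, and consider the polynomials
$$ g_l\cdot(f_l-i\eta\,g_l), \qquad 1\leq l\leq t,\quad i\in\mathbb{Z},\quad |i|\leq1/\eta.$$
There are between $t$ and $3t/\eta$ of them, and they have degree at most $2nm$. They therefore realize at most
$$ \Big(\frac{48e\,nt}{\eta}\Big)^m\leq\Big(\frac{n^{10}}{\eta}\Big)^m$$
sign vectors; this is trivially true for $m=0$ as well.

If $\Phi(\alpha)$ is within distance $\eta$ of $\mathcal{X}$, its coordinates lie in $[-1/4,1/2]$, and the sign vector at $\alpha$ confines each of them to an interval of length $\eta$. So the points of $\mathcal{X}$ within distance $\eta$ of the image of $\Phi$ are covered by at most $(n^{10}/\eta)^m$ cubes of side $3\eta$. Summed over $\mathcal{F}$, these cubes have volume at most
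$$ n^{14t}\Big(\frac{n^{10}}{\eta}\Big)^m(3\eta)^t\leq n^{26t}\eta^{t-m}=n^{-3t}.$$
The volume of $\mathcal{X}$ is $(2n)^{-t}\geq n^{-2t}$, so they do not cover it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $X$ from Lemma \ref{lem:far}, and define $\delta\leq1$ by $3\sqrt n\,\delta^{-k}=K$. Let $A$ be the matrix $A_{X,\delta}$ with its rows scaled to norm 1. The rows of $A_{X,\delta}$ have norm at most 2, and $\|A_{X,\delta}^{-1}\|\leq\frac32\delta^{-k}$. Hence $\|A^{-1}\|\leq3\delta^{-k}$ and $\kappa(A)\leq K$.

Any $B$ obtained from $A$ by $m$ row operations is also obtained from $A_{X,\delta}$ by $m$ row operations. Lemmas \ref{lem:reveal} and \ref{lem:far} give $2n\delta\,\kappa(B)>\eta$, and thus
$$ \kappa(B)\geq\frac{\eta}{2n}\Big(\frac{K}{3\sqrt n}\Big)^{1/k}\geq\frac{\eta}{n^5}\,K^{1/k}\geq n^{-34t/(t-m)}K^{1/k}. \qedhere$$
\end{proof}

\begin{proof}[Proof of the Corollary]
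The assumption says that $1-1/k<2\beta<1-1/(k+1)$. Hence there is $\varepsilon=\varepsilon(\beta)>0$ such that $t(n,k)+n\leq\beta n^2\leq(1-\varepsilon)\,t(n,k+1)$ for large $n$. Theorems \ref{thm:upper} and \ref{thm:lower} now give the claim with $C=34/\varepsilon$.
\end{proof}

\section{Concluding Remarks}
One might hope to do better by using all chords $x_j-x_i$ of a run, and not only those through $x_1$. This does not change the Corollary. If $B$ is made of such chords, then Lemma \ref{lem:select}, applied to the set of all columns, selects $n$ normalized rows that form a matrix $B'$ with $\kappa(B')\leq n\,\kappa(B)$. Each of them costs at most one additional row operation, so Theorem \ref{thm:lower} applies to $B'$ with $m+n$ in place of $m$.

The experiment in \cite{stein} uses a single run in random order and keeps equally spaced points. On the matrices \eqref{eq:A}, with a random start, this procedure falls far short of what Theorem \ref{thm:threshold} (3) allows.

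\begin{proposition}
Let $A$ be given by \eqref{eq:A}, with any orthogonal $U$ and $n\geq4$. Let $x_1-x$ be uniformly distributed on the unit sphere, and perform $m=NL$ reflections through independent, uniformly chosen hyperplanes, where $N\geq n$ and $L\geq1$ are integers. Then the matrix $B$ with rows $x_{1+jL}-x_1$, $1\leq j\leq N$, satisfies
$$ \frac{\mathbb{E}\,\|B\|_F^2}{\mathbb{E}\,\sigma_n(B)^2}\geq\frac{n^2}{110\,m}\cdot\kappa(A)^2.$$
\end{proposition}
\begin{proof}
Write $y_j=x_j-x$ and $\kappa=\kappa(A)$. Each $y_j$ is uniform on the sphere. As in \cite{stein}, $\mathbb{E}(y_{j+h}\mid y_j)=M^hy_j$ with $M=I-2A^TA/n$. The matrix $M$ equals $1-2/\kappa^2$ on the range of $P$ and lies in $[0,1-2/n]$ on its complement. Both spaces have dimension $n/2$, so
$$ \mathbb{E}\,\|P(y_{j+h}-y_j)\|^2=1-\Big(1-\frac{2}{\kappa^2}\Big)^h\leq\frac{2h}{\kappa^2} \qquad \mbox{and} \qquad \mathbb{E}\,\|y_{1+h}-y_1\|^2\geq1-e^{-2h/n}.$$
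At least $N/2$ of the rows have $h=jL\geq n/2$, which gives $\mathbb{E}\,\|B\|_F^2\geq0.3N$.

Let $s=\lceil2m/d\rceil$, and let $W$ consist of the vectors in the range of $P$ that are orthogonal to $y_{1+rs}-y_1$ for all $1\leq r\leq m/s$. Then $\dim W\geq d/2$. For $h\leq m$ and $r=\lfloor h/s\rfloor$, we have
$$ \|P_W(y_{1+h}-y_1)\|\leq\|P(y_{1+h}-y_{1+rs})\| \qquad \mbox{and} \qquad h-rs\leq\frac{2m}{d}.$$
Therefore
$$ \frac d2\,\mathbb{E}\,\sigma_n(B)^2\leq\mathbb{E}\,\|BP_W\|_F^2\leq\frac{4Nm}{d\kappa^2}.$$
This says that $\mathbb{E}\,\sigma_n(B)^2\leq32Nm/(n^2\kappa^2)$, and the claim follows.
\end{proof}

In this mean-square sense, the new system is worse than the old one when $m$ is a small multiple of $n^2$, and gaining a factor $T$ takes at least of order $T^2n^2$ random reflections. By contrast, $n^2/4+n/2$ well-placed reflections remove the ill-conditioning of the same matrix completely. Our construction achieves this through its choice of starting points, and we do not know how much can be done by the order alone.
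\begin{quote}
\textbf{Question.} Given $A$ and a typical starting point, is there always a single run, of length polynomial in $n$ and $\log\kappa(A)$, that yields a Thales matrix with $\kappa(B)$ polynomial in $n$?
\end{quote}

\begin{thebibliography}{99}

\bibitem{bcs} P. B\"urgisser, M. Clausen and M. A. Shokrollahi, Algebraic Complexity Theory, Springer, 1997.

\bibitem{dem} M. Derezi\'nski, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

\bibitem{ds} I. Detherage and R. Shah, A Kaczmarz-inspired method for orthogonalization, arXiv:2411.16101.

\bibitem{fm} M. Fickus and D. G. Mixon, Numerically erasure-robust frames, Linear Algebra Appl. 437 (2012), 1394--1407.

\bibitem{gj} P. W. Goldberg and M. R. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, Machine Learning 18 (1995), 131--148.

\bibitem{gu} M. Gu and S. C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, SIAM J. Sci. Comput. 17 (1996), 848--869.

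\bibitem{kashin} B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977), 334--351.

\bibitem{kk} V. V. Klyuev and N. I. Kokovkin-Shcherbak, Minimization of the number of arithmetic operations in the solution of linear algebraic systems of equations, USSR Comput. Math. Math. Phys. 5 (1965), 25--43.

\bibitem{shao} C. Shao, A deterministic Kaczmarz algorithm for solving linear systems, arXiv:2105.07736.

\bibitem{shao2} C. Shao, Reflective block Kaczmarz algorithms for least squares, arXiv:2407.19226.

\bibitem{stein} S. Steinerberger, Surrounding the solution of a linear system of equations from all sides, Quart. Appl. Math. 79 (2021), 419--429.

\bibitem{kac} S. Steinerberger, Kaczmarz Kac walk, arXiv:2411.06614.

\bibitem{sv} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009), 262--278.

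\bibitem{warren} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968), 167--178.

\bibitem{yin} J. Yin, N. Li and N. Zheng, Restarted randomized surrounding methods for solving large linear equations, arXiv:2205.01388.

\end{thebibliography}

\end{document}
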